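# "Noisier" Noise Contrastive Gradients Point (Almost) at the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise Contrastive Estimation (NCE) fits unnormalized models by classifying data against noise. Yu et al. (2026) showed that, for exponential families and a large noise magnitude, normalized gradient ascent on the NCE objective comes within $\delta$ of the true parameter in at most $\kappa^3d_0^2/\delta^2$ steps. Here $\kappa$ is the Fisher condition number and $d_0$ is the initial distance. We give a short, self-contained proof based on one identity: up to a positive scalar, the gradient is a weighted Fisher matrix applied to the vector that points at the target. Normalization removes the scalar, and the eigenvalues of the matrix show that every step moves closer to the target. The proof uses no Hessian, no convexity of the loss, and no outside convergence theorem. It also improves the bound to $O(\kappa d_0/\delta)$.

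## 1 Introduction

NCE (Gutmann & Hyvärinen, 2012) avoids computing a partition function by learning it as one more parameter of a logistic classifier. The resulting optimization problem can be hard. When the data and the noise are far apart, the loss is exponentially flat even for one-dimensional Gaussians (Liu et al., 2022).

Yu et al. (2026) address this by weighting the noise with a large factor $M$. Their main theorem (Theorem 3.2, stated formally in their Appendix B.3) bounds the number of normalized gradient steps needed in an exponential family. They compute the Hessian of the loss, deduce convexity, and bound its condition number at the optimum. They then invoke Theorem 5.1 of Liu et al. (2022), which requires curvature bounds around the optimum and supplies the whole analysis of the iteration.

In this paper, we study the direction of the gradient alone. The gradient integrates the difference between the target density and the model density. In an exponential family, that difference factors exactly into a linear function of the parameter error and a positive multiple of a mixture of models. Fisher bounds pass to mixtures, so they control the direction of the gradient.

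Our **contributions** are the following. i) We prove the theorem of Yu et al. from this factorization, for every tolerance $\delta>0$ and with constant $C=1$. The complete argument is in Appendices B.1 and B.2. ii) The same argument reduces $\kappa^3$ to $\kappa$ and the quadratic dependence on $d_0/\delta$ to a linear one. iii) Two supplements, which the main proof does not use, treat Fisher bounds that hold only near the target and models that are normalized exactly.

## 2 Background

**Exponential families.** Let $\pi_\alpha(x)=\exp(\alpha^\top\tilde T(x))/Z(\alpha)$ be probability densities with respect to a base measure $dx$, indexed by $\alpha\in\mathcal A\subseteq\mathbb R^m$. NCE replaces $\log Z(\alpha)$ by a free coordinate $a$. With $\tau=(\alpha,a)\in\Theta:=\mathcal A\times\mathbb R$ and $T=(\tilde T,-1)$, the model is

$$p_\tau(x)=\exp(\tau^\top T(x))=Z(\alpha)e^{-a}\,\pi_\alpha(x).\tag{1}$$

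The target is $q_*=p_{\tau^*}$, where $\tau^*=(\alpha^*,\log Z(\alpha^*))$. The Fisher matrices $\mathbb E_{\pi_\alpha}[TT^\top]$ are assumed to have eigenvalues in $[\lambda_{\min},\lambda_{\max}]$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. Vector norms are Euclidean.

**"Noisier" NCE.** For a noise density $q_0$, put $r_\tau=p_\tau/q_0$. The population objective with noise magnitude $M$ is

$$\mathcal L_M(\tau)=\mathbb E_{q_*}\Big[\log\frac{r_\tau}{M+r_\tau}\Big]+M\,\mathbb E_{q_0}\Big[\log\frac{M}{M+r_\tau}\Big].$$

Write $w_{M,\tau}=M/(M+r_\tau)$. The two logarithms have gradients $w_{M,\tau}T$ and $-w_{M,\tau}r_\tau T/M$, so

$$\nabla\mathcal L_M(\tau)=\int w_{M,\tau}\,(q_*-p_\tau)\,T\,dx.\tag{2}$$

The weight $w_{M,\tau}$ lies in $(0,1)$ and increases pointwise to $1$ as $M\to\infty$.

**Normalized gradient ascent.** With step size $\eta$, the iteration is

$$\tau_{t+1}=\Pi\Big(\tau_t+\eta\,\frac{\nabla\mathcal L_M(\tau_t)}{\|\nabla\mathcal L_M(\tau_t)\|}\Big).\tag{3}$$

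The Euclidean projection $\Pi$ onto $\Theta$ lets us allow restricted parameter sets. It does nothing when the plain iterates stay in $\Theta$, in particular when the assumptions hold for all parameters. We write $d_t=\|\tau_t-\tau^*\|$ and let $N$ be the first $t$ with $d_t\le\delta$.

## 3 The Direction of the "Noisier" Gradient

### 3.1 Factoring the Gradient

**Proposition 3.1 (Gradient factorization).** *For each $\tau\in\Theta$ there are a number $z(\tau)>0$ and a mixture $\mu_\tau$ of the densities $\pi_\alpha$ such that, for every $M$,*

$$\nabla\mathcal L_M(\tau)=z(\tau)\,A_M(\tau)\,(\tau^*-\tau),\qquad A_M(\tau)=\mathbb E_{\mu_\tau}\big[w_{M,\tau}\,TT^\top\big].\tag{4}$$

*Sketch of Proof.* Write $p_\tau-q_*$ as the integral of the derivative of the model along the segment from $\tau^*$ to $\tau$, and substitute into (2). See Appendix B.1.

**Remark.** The mass $Z(\alpha)e^{-a}$ of the model varies exponentially with the parameters, which makes curvature at different points awkward to compare. In (4) this scale is collected in $z(\tau)$, which cancels in (3).

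### 3.2 Convergence for Large Noise Magnitude

**Theorem 3.2 (Convergence (informal)).** *Fix any $K>\kappa$ and any tolerance $0<\delta<d_0$. For all sufficiently large $M$, normalized gradient ascent with $\eta=\delta/\sqrt K$ satisfies*

$$N\le\Big\lceil 2K\Big(\frac{d_0}{\delta}-1\Big)\Big\rceil\le K\,\frac{d_0^2}{\delta^2}.$$

*A suitable choice of $K$ gives $N\le\kappa\,d_0^2/\delta^2\le\kappa^3d_0^2/\delta^2$.*

*Sketch of Proof.* For large $M$, the matrix $A_M(\tau)$ has condition number at most $K$. The angle between the gradient and $\tau^*-\tau$ therefore has cosine at least $1/\sqrt K$. Each step then reduces the distance by at least $\delta/(2K)$, until the distance is at most $\delta$. Appendix B.2 gives the formal statement and proof.

**Remark.** As in Yu et al., the iteration bound is independent of $q_0$, while the threshold on $M$ can depend on it. The proof needs no bound on the ratio $r_\tau$.

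### 3.3 Local Assumptions and Exact Normalization

The Fisher bounds are in fact needed only within the target accuracy.

**Proposition 3.3 (Local Fisher bounds (informal)).** *Suppose the Fisher bounds hold only for $\|\alpha-\alpha^*\|\le\delta$. Then the unprojected iteration satisfies $N\le Kd_0^2/\delta^2$ from every starting point, with a threshold on $M$ that is independent of that point.*

Yu et al. state their formal theorem in terms of $\tau$ and their informal one in terms of $\alpha$. The next result covers the reading in which only $\alpha$ is updated.

**Proposition 3.4 (Exact normalization).** *Theorem 3.2 also holds for normalized gradient ascent on $\ell_M(\alpha)=\mathcal L_M(\alpha,\log Z(\alpha))$ over $\mathcal A$, with $d_t=\|\alpha_t-\alpha^*\|$.*

The proofs are in Appendices B.3 and B.4.

## 4 Conclusion

In an exponential family, the "noisier" NCE gradient is a positive definite matrix applied to the vector that points at the target. For large $M$, the condition number of that matrix is controlled by the Fisher bounds. This gives the theorem of Yu et al. with a better rate. Like theirs, the result concerns population gradients, and it does not address the sampling variance that a large $M$ can cause.

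## A Related Work

**NCE with many noise samples.** The objective $\mathcal L_M$ is due to Gutmann & Hyvärinen (2012). Formula (2) and its maximum-likelihood limit appear in Mnih & Teh (2012) and Yu et al. (2026). Barthelmé & Chopin (2015) identify the limiting objective as a Poisson likelihood, and Riou-Durand & Chopin (2018) study the asymptotics of the estimator.

**Optimization of NCE.** The closest works are Yu et al. (2026), whose theorem we reprove, and Liu et al. (2022). The latter proposed normalized gradients for NCE and formulated the Fisher assumptions used here. Both argue through the Hessian of the loss near its optimum. We use no result of either paper, and we know of no other earlier proof of the theorem.

**Normalized gradient methods.** The individual tools below are classical. Analyzing normalized steps through the angle to the optimum goes back to Shor (see Shor, 1985) and Goffin (1977). The squared-distance recursion also underlies Nesterov (1984) and Hazan et al. (2015). Our Step 1 is Dini's compactness argument, and Step 2 is a weak form of the Kantorovich inequality. Mean-value representations of gradients are standard for generalized linear models (see, e.g., Mei et al., 2018). What we add is to apply the mean-value formula to the density alone, leaving the NCE weight fixed, so that the Fisher assumption becomes an angle bound.

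## B Detailed Derivations and Proofs

**Assumption B.1 (Regularity).** The parameter set $\mathcal A$ is closed and convex and contains $\alpha^*$. On it, $\log Z$ is twice continuously differentiable, and derivatives may be taken under the integral sign.

**Assumption B.2 (Coverage and Fisher bounds).** The noise density $q_0$ is positive on the support of the family. There are constants $0<\lambda_{\min}\le\lambda_{\max}<\infty$ with

$$\lambda_{\min}I\preceq\mathbb E_{\pi_\alpha}[TT^\top]\preceq\lambda_{\max}I\qquad\text{for all }\alpha\in\mathcal A.$$

These are the assumptions of Yu et al. with the domain made explicit. They impose the Fisher bounds for all extended parameters, whereas we need them only for the normalized models indexed by $\mathcal A$. The set $\mathcal A$ is convex as in Liu et al., whose setting they adopt. Closedness is only a convenience (see the remark after Theorem B.3).

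### B.1 Proof of Proposition 3.1

*Proof.* Put $u=\tau-\tau^*$ and $(\alpha_s,a_s)=\tau^*+su$ for $0\le s\le1$. Define

$$z(\tau)=\int_0^1Z(\alpha_s)e^{-a_s}\,ds,\qquad \mu_\tau(x)=\frac1{z(\tau)}\int_0^1p_{\tau^*+su}(x)\,ds.$$

By (1), $\mu_\tau$ is a mixture of the probability densities $\pi_{\alpha_s}$. Both $z(\tau)$ and $\mu_\tau(x)$ are continuous in $\tau$. The fundamental theorem of calculus gives

$$p_\tau-q_*=\int_0^1p_{\tau^*+su}\,(T^\top u)\,ds=z(\tau)\,\mu_\tau\,T^\top u.$$

Substituting into (2) gives (4). ∎

### B.2 Proof of Theorem 3.2

**Theorem B.3 (Convergence).** *Let Assumptions B.1 and B.2 hold, and fix $K>\kappa$ and $D>0$. There is a finite $M_0$ with the following property. For every $M\ge M_0$, every $\delta>0$, and every $\tau_0\in\Theta$ with $\delta<d_0\le D$, iteration (3) with $\eta=\delta/\sqrt K$ satisfies*

$$N\le\Big\lceil 2K\Big(\frac{d_0}{\delta}-1\Big)\Big\rceil\le K\,\frac{d_0^2}{\delta^2}.$$

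*If $\mathcal A$ contains the ball of radius $d_0$ about $\alpha^*$, the projection does nothing in these $N$ steps.*

*Proof.* Let $B=\{\tau\in\Theta:\|\tau-\tau^*\|\le D\}$, a compact set.

**Step 1: eigenvalues.** We claim that, for all sufficiently large $M$,

$$\frac{\lambda_{\max}}K\,I\preceq A_M(\tau)\preceq\lambda_{\max}I\qquad\text{for all }\tau\in B.\tag{5}$$

Since $\mu_\tau$ is a mixture of the $\pi_\alpha$, the matrix $A_\infty(\tau):=\mathbb E_{\mu_\tau}[TT^\top]$ has eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. The upper bound in (5) follows from $w_{M,\tau}\le1$.

For the lower bound, let $v$ be a unit vector. By monotone convergence,

$$v^\top A_M(\tau)v=\int w_{M,\tau}\,(v^\top T)^2\mu_\tau\,dx\ \uparrow\ v^\top A_\infty(\tau)v\ \ge\ \lambda_{\min}>\frac{\lambda_{\max}}K.$$

The integrand is nonnegative and continuous in $(\tau,v)$, so the integral is lower semicontinuous by Fatou's lemma. Hence the sets $\{(\tau,v):v^\top A_M(\tau)v>\lambda_{\max}/K\}$ form an increasing open cover of the compact space $B\times\{\|v\|=1\}$. One of them is the whole space. Its index is our $M_0$.

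**Step 2: angle.** Let $\tau\in B$ with $u=\tau-\tau^*\ne0$, and write $A=A_M(\tau)$. This matrix is symmetric, so (5) gives $A^2\preceq\lambda_{\max}A$ and $I\preceq(K/\lambda_{\max})A$. Therefore

$$\|Au\|^2\,\|u\|^2\le K\,(u^\top Au)^2.$$

By (4), the gradient is nonzero and its direction is $-Au/\|Au\|$. Thus

$$\Big\langle\frac{\nabla\mathcal L_M(\tau)}{\|\nabla\mathcal L_M(\tau)\|},\ \tau^*-\tau\Big\rangle=\frac{u^\top Au}{\|Au\|}\ge\frac{\|\tau-\tau^*\|}{\sqrt K}.\tag{6}$$

**Step 3: distance.** Suppose $\delta<d_t\le D$, and let $\tau'$ be the next point before projection. By (6) and $\eta=\delta/\sqrt K$,

$$\|\tau'-\tau^*\|^2\le d_t^2-\frac{2\delta d_t}K+\frac{\delta^2}K\le d_t^2-\frac{\delta d_t}K\le\Big(d_t-\frac\delta{2K}\Big)^2.$$

Projection onto $\Theta$ does not increase the distance to $\tau^*$, so $d_{t+1}\le d_t-\delta/(2K)$. By induction, the iterates stay in $B$ up to time $N$, and $N\le\lceil2K(\rho-1)\rceil$ with $\rho=d_0/\delta$. Since $K>1$,

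$$\lceil2K(\rho-1)\rceil\le K(2\rho-1)\le K\rho^2.$$

Finally, each $\tau'$ is within $d_0$ of $\tau^*$, which proves the assertion about the projection. ∎

**Corollary B.4 (The bound of Yu et al.).** *Under the same assumptions, for every $\tau_0\in\Theta$ and $\delta>0$ there is a step size such that, for all sufficiently large $M$,*

$$N\le\kappa\,\frac{\|\tau_0-\tau^*\|^2}{\delta^2}\le\Big(\frac{\lambda_{\max}}{\lambda_{\min}}\Big)^3\frac{\|\tau_0-\tau^*\|^2}{\delta^2}.$$

*Proof.* If $d_0\le\delta$, then $N=0$. Otherwise choose $K>\kappa$ so close to $\kappa$ that $\lfloor K\rho^2\rfloor=\lfloor\kappa\rho^2\rfloor$. Apply Theorem B.3 with $D=d_0$ and use that $N$ is an integer. ∎

**Remark.** When $\kappa>1$, the choice $K=\kappa^3$ gives the bound of Yu et al. directly. The proof also applies to the limiting gradient $M=\infty$, where $w\equiv1$.

A moment bound makes $M_0$ explicit. Suppose $R=\sup_{\tau\in B}\mathbb E_{\mu_\tau}[r_\tau\|T\|^2]$ is finite. Then $1-w_{M,\tau}\le r_\tau/M$ gives $A_M\succeq(\lambda_{\min}-R/M)I$, so $M_0=2R/\lambda_{\min}$ works for $K=2\kappa$.

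If $\mathcal A$ is not closed and the plain iterates stay in $\Theta$, Step 1 can be run on the closure. Indeed, $\|\nabla\log Z\|\le\sqrt{\lambda_{\max}}$ on $\mathcal A$, so Fatou's lemma gives $\int e^{\alpha^\top\tilde T}\|T\|^2dx<\infty$ at boundary points. Dominated convergence along segments from the relative interior then extends the Fisher bounds and the Lipschitz continuity of $\log Z$ to the closure.

### B.3 Proof of Proposition 3.3

**Proposition B.5 (Local Fisher bounds).** *Let Assumptions B.1 and B.2 hold with $\mathcal A=\{\alpha:\|\alpha-\alpha^*\|\le\delta\}$. Suppose the gradient is given by the absolutely convergent integral (2) on all of $\mathbb R^{m+1}$. For every $K>\kappa$ there is a finite $M_0$ such that, for all $M\ge M_0$ and all $\tau_0\in\mathbb R^{m+1}$, the unprojected iteration with $\eta=\delta/\sqrt K$ satisfies $N\le Kd_0^2/\delta^2$.*

The integral converges if $Z$ is finite everywhere or if $\mathbb E_{q_0}\|T\|<\infty$, because $w_{M,\tau}|q_*-p_\tau|\le q_*+\min(p_\tau,Mq_0)$.

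*Proof.* Put $c=1/\sqrt K$ and $G(u)=-\nabla\mathcal L_M(\tau^*+u)$. Apply Steps 1 and 2 with $D=\delta$. For $M\ge M_0$ and $0<\|y\|\le\delta$, the angle between $G(y)$ and $y$ is then at most $\arccos c$.

For each $x$, the function $p\mapsto Mq_0(p-q_*)/(Mq_0+p)$ is strictly increasing. Also, no nonzero linear form in $T$ vanishes almost everywhere, since $\lambda_{\min}>0$. Hence (2) gives

$$\langle G(u)-G(y),\,u-y\rangle>0\qquad(u\ne y).\tag{7}$$

Let $\|u\|>\delta$. Taking $y=0$ in (7) shows that $n=G(u)/\|G(u)\|$ is defined and that $h=\langle n,u\rangle>0$. We claim that $h\ge c\delta$.

Suppose $h<c\delta$. Write $u=hn+be$, where $e\perp n$ is a unit vector and $b>0$, and set

$$y=\frac hc\Big(c\,n+\sqrt{1-c^2}\,e\Big).$$

Then $\|y\|=h/c<\delta<\|u\|$, so $u-y$ is a positive multiple of $e$. The angle between $y$ and $e$ is $\pi/2-\arccos c$, so $\langle G(y),e\rangle\ge0$. Since $\langle G(u),e\rangle=0$, this contradicts (7) and proves the claim.

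With $\eta=c\delta$, the claim gives $d_{t+1}^2\le d_t^2-\delta^2/K$ whenever $d_t>\delta$. Thus $N$ is finite. If $N\ge1$, then

$$\delta^2<d_{N-1}^2\le d_0^2-(N-1)\delta^2/K,$$

and so $N<K(d_0^2/\delta^2-1)+1\le Kd_0^2/\delta^2$. ∎

### B.4 Proof of Proposition 3.4

*Proof.* Let $\tau(\alpha)=(\alpha,\log Z(\alpha))$, with Jacobian $J(\alpha)$. We work on the compact convex set $B'=\{\alpha\in\mathcal A:\|\alpha-\alpha^*\|\le D\}$.

The chain rule gives $\nabla\ell_M=J^\top\nabla\mathcal L_M$. Replacing $w$ by $1$ in (2) turns this into

$$g(\alpha)=\mathbb E_{q_*}\tilde T-\mathbb E_{\pi_\alpha}\tilde T=\Big(\int_0^1\operatorname{Cov}_{\pi_{\alpha_s}}(\tilde T)\,ds\Big)(\alpha^*-\alpha).$$

For a unit vector $v\in\mathbb R^m$, Assumption B.2 gives

$$\operatorname{Var}_{\pi_\alpha}(v^\top\tilde T)=\min_{b\in\mathbb R}\mathbb E_{\pi_\alpha}\big[((v,b)^\top T)^2\big]\in[\lambda_{\min},\lambda_{\max}].$$

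Hence $\|g(\alpha)\|\ge\lambda_{\min}\|\alpha-\alpha^*\|$. By the calculation in Step 2, the cosine between $g(\alpha)$ and $\alpha^*-\alpha$ is at least $1/\sqrt\kappa$.

By (4), with $z$, $A_M$ and $A_\infty$ evaluated at $\tau(\alpha)$,

$$\nabla\ell_M(\alpha)-g(\alpha)=z\,J^\top(A_\infty-A_M)\,(\tau(\alpha)-\tau^*).$$

On $B'$, both $z$ and $J$ are bounded, and $\tau(\cdot)$ is Lipschitz. The matrix $A_\infty$ is continuous because $\log Z$ is $C^2$. The trace of the positive semidefinite matrix $A_\infty-A_M$ is therefore upper semicontinuous, and it decreases to $0$. The covering argument of Step 1 makes this convergence uniform. Thus

$$\|\nabla\ell_M(\alpha)-g(\alpha)\|\le\varepsilon_M\|g(\alpha)\|\quad\text{on }B',\qquad\text{with }\varepsilon_M\to0.$$

For large $M$, the cosine between $\nabla\ell_M(\alpha)$ and $\alpha^*-\alpha$ is consequently at least $1/\sqrt\kappa-2\varepsilon_M\ge1/\sqrt K$ on $B'\setminus\{\alpha^*\}$. This is the analogue of (6), so Step 3 and Corollary B.4 apply unchanged. ∎
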